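# The Possible Singular Values of Snapshot Matrices of Parametric PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequences occur as the singular values in the proper orthogonal decomposition (POD) of a stable linear equation that depends affinely on $p$ parameters. A nonincreasing sequence occurs if and only if, for some integer $C$,
$$\sigma_{(k+Cj)(Cj)^{p-1}}\le e^{-j}\sigma_k\qquad\text{for all }j,k\ge1.$$
The constant $C$ and the condition number control each other, independently of the high-fidelity dimension. The case $k=1$ is the known bound $\sigma_n\lesssim\exp(-cn^{1/p})$. For $p\ge2$ we also characterize, up to constant factors, the reduced basis dimension as a function of the tolerance. Every permitted function is attained by a uniformly elliptic equation with complex coefficients in the plane.

## 1 Introduction

Parametric partial differential equations (PDEs) often have to be solved for many parameter values. The reduced basis method lowers this cost by working in a subspace of small dimension $d$. POD obtains the subspace from a matrix of precomputed solutions, called snapshots, and the singular values of this matrix decide how large $d$ must be.

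The same dimension governs neural network approximations of parametric maps [10]. Lei, Lei, Shi and Zeng [11] bound the size of ReLU networks that emulate the least-squares reduced collocation method of [4], and their POD-DNN algorithm reads $d$ from the snapshot matrix. They plot the singular values for three equations and suggest that the slowest decay may be due to the largest number of parameters. We ask which curves can appear in such a plot when the number $p$ of parameters is given.

The general estimate for $p$ affine parameters is $\sigma_n\lesssim\exp(-cn^{1/p})$. It follows from holomorphy of the solution map; see [5, 8, 14], and [7] for a recent one-parameter analysis with general snapshot locations. Bachmayr and Cohen [1] improve it for special diffusion coefficients, and [2] gives examples of slow decay with infinitely many parameters. These results compare $\sigma_n$ with the size of the data.

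Less is known about the ratio of two singular values. For one parameter, the snapshot matrix solves a Sylvester equation, and Beckermann and Townsend [3] bound such ratios by Zolotarev numbers. Another approach compares the convergence of an iteration with the growth of its rank, as in [1, 9]. Applied directly, it shows that $j$ further digits multiply the dimension by at most $O(j^p)$. To our knowledge, the set of possible sequences has not been described.

In this paper, we describe this set exactly. We first show that the factor $j^p$ can be replaced by $j^{p-1}$, up to an additive term. The gain comes from the normal equations of reduced collocation. Our main contribution is the converse: this inequality is the only restriction. The statement is in the spirit of the theorem of Greenbaum, Pták and Strakoš [6] on GMRES convergence curves. We realize every permitted sequence exactly by sparse matrices, and every permitted dimension function, up to constants, by an elliptic PDE.

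Section 2 states the assumptions and main results. Section 3 contains the proofs. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries and Main Results

### 2.1 Parametric PDE and Proper Orthogonal Decomposition

Let $\mathcal D=[-1,1]^p$ and let $H$ be a real separable Hilbert space. We consider
$$A_\mu u_\mu=f_\mu,\qquad\mu\in\mathcal D,\tag{2.1}$$
where $A_\mu$ is a bounded operator on $H$. In the collocation framework, $H=\mathbb R^N$. A PDE in weak form gives (2.1) through the Riesz isomorphism.

For a probability measure $\rho$ on $\mathcal D$, define
$$S:L^2(\rho)\to H,\qquad Sg=\int g(\mu)u_\mu\,d\rho(\mu).$$
Its singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, form the *POD spectrum*. If $\rho$ is the empirical measure of $\mu^1,\dots,\mu^{n_s}$, they are the singular values of the snapshot matrix $[u_{\mu^1}|\cdots|u_{\mu^{n_s}}]$ divided by $\sqrt{n_s}$.

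The POD error and the Kolmogorov width are
$$E_k=\Big(\sum_{l>k}\sigma_l^2\Big)^{1/2}=\min_{\dim U\le k}\|\operatorname{dist}(u_\mu,U)\|_{L^2(\rho)},\qquad w_k=\inf_{\dim U\le k}\sup_{\mu\in\mathcal D}\operatorname{dist}(u_\mu,U).$$
The POD dimension used in [11] and its worst-case counterpart are
$$d(\varepsilon)=\min\{k\ge0:E_k\le\varepsilon E_0\},\qquad d_\infty(\varepsilon)=\min\{k\ge0:w_k\le\varepsilon w_0\}.$$

### 2.2 Assumptions and Main Results

**Assumption 1.** $A_\mu=A^{(0)}+\sum_{i=1}^p\mu_iA^{(i)}$ and $f_\mu=f^{(0)}+\sum_{i=1}^p\mu_if^{(i)}$.

**Assumption 2.** Each $A_\mu$ is invertible, and there are $0<\beta<\alpha$ such that $\beta\|v\|\le\|A_\mu v\|\le\alpha\|v\|$ for all $\mu\in\mathcal D$ and $v\in H$. We write $\kappa=\alpha/\beta$.

**Remark 1.** Assumption 2 is the spectral assumption of [11], imposed for every reduced basis. Multiplying (2.1) by a fixed invertible operator does not change $u_\mu$, so $\kappa$ may be measured after preconditioning.

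**Definition 1.** Let $C\in\mathbb N$. A sequence $s_1\ge s_2\ge\cdots\ge0$ is *$(p,C)$-admissible* if
$$s_{(k+Cj)(Cj)^{p-1}}\le e^{-j}s_k\qquad\text{for all }j,k\in\mathbb N.\tag{2.2}$$

**Theorem 1.** *Let $p\ge1$.*

1. *Under Assumptions 1 and 2, the POD spectrum is $(p,C)$-admissible for every $\rho$, with $C$ depending only on $\kappa$.*
2. *Conversely, let $\rho$ be the uniform or the product arcsine measure. Let $(s_k)$ be $(p,C)$-admissible with $N$ positive terms, $1\le N\le\infty$. There is an equation on $\mathbb R^N$ (on $\ell^2$ if $N=\infty$) whose POD spectrum is exactly $(s_k)$. It satisfies Assumptions 1 and 2 with $\kappa$ depending only on $p$ and $C$. Its right-hand side is constant, and $A_\mu$ has at most nine nonzero entries in each row.*

For finite $N$, the solution in part 2 is a polynomial in $\mu$. In the arcsine case, Gauss quadrature then shows that its snapshot matrix on a sufficiently fine Chebyshev grid has singular values exactly $\sqrt{n_s}\,s_k$.

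**Theorem 2.** *Let $p\ge2$.*

1. *Under Assumptions 1 and 2, both $D(t)=d(e^{-t})$ and $D(t)=d_\infty(e^{-t})$ satisfy*
$$D(t+j)\le(D(t)+Cj)(Cj)^{p-1}\qquad\text{for all }t\in\mathbb N_0,\ j\in\mathbb N,\tag{2.3}$$
*with $C\in\mathbb N$ depending only on $\kappa$.*
2. *Conversely, let $D:\mathbb N_0\to\mathbb N_0$ be nondecreasing, with $D(0)=0<D(1)$, and satisfy (2.3). Let $\Omega=(-1,1)^2$ and let $\rho$ be uniform. There are $f\in C_c^\infty(\Omega)$ and $a^{(i)}\in L^\infty(\Omega;\mathbb C^{2\times2})$, with $\|\sum_i\mu_ia^{(i)}\|_2\le1/2$ on $\mathcal D\times\Omega$, such that*
$$-\nabla\cdot\Big(\Big(I+\sum_{i=1}^p\mu_ia^{(i)}\Big)\nabla u_\mu\Big)=f,\qquad u_\mu\in H_0^1(\Omega;\mathbb C),\tag{2.4}$$
*has $d(e^{-t})\asymp d_\infty(e^{-t})\asymp D(t)$ for $t\in\mathbb N$. The implied constants depend only on $p$ and $C$.*

In (2.4) we regard $H_0^1(\Omega;\mathbb C)$ as a real space with norm $\|\nabla v\|_{L^2}$. The assumptions then hold with $\kappa=3$.

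Holomorphy alone cannot give these inequalities. Indeed, suppose $s_k\lesssim\exp(-ck^{1/p})$, and let the $k$-th component of a map be $s_k$ times the $k$-th orthonormal Legendre polynomial, ordered by total degree. This map is holomorphic near $\mathcal D$ and has spectrum $(s_k)$. Section 4 shows that such a sequence need not be admissible.

## 3 Theoretic Analysis

We prove two lemmas, then the first parts of both theorems, and finally the two converses.

### 3.1 Basic Definitions and Estimates

The orthonormal polynomials of the uniform and arcsine probability measures on $[-1,1]$ satisfy $P_0=1$ and
$$xP_k=\gamma_{k+1}P_{k+1}+\gamma_kP_{k-1}.$$
Here $\gamma_0=0$, $\gamma_k\in[1/2,1]$ for $k\ge1$, and $\gamma_k\to1/2$. For $\nu\in\mathbb N_0^p$, put $P_\nu(\mu)=\prod_iP_{\nu_i}(\mu_i)$. These functions are orthonormal in $L^2(\rho)$, and $W_\nu=P_\nu(\mu)$ satisfies
$$\mu_iW_\nu=\gamma_{\nu_i+1}W_{\nu+\mathbf e_i}+\gamma_{\nu_i}W_{\nu-\mathbf e_i}.\tag{3.1}$$
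We need a standard subexponential estimate; compare [13].

**Lemma 1.** *Let $\mu\in\mathcal D$ and $\nu^0\in\mathbb N_0^p$. Any values in $[-1,1]$ on $\nu^0+\{0,1\}^p$ extend uniquely to a function $W$ on $\mathbb N_0^p$ that satisfies (3.1) whenever $\nu_i\ge1$. For every $\eta>0$,*
$$|W_\nu|\le C_{p,\eta}\,e^{\eta|\nu-\nu^0|_\infty}.$$

*Proof.* Let $p=1$. The invertible matrix $Q_k$ taking $(W_{k-1},W_k)$ to $(W_k,W_{k+1})$ converges, uniformly in $\mu$, to
$$Q=\begin{pmatrix}0&1\\-1&2\mu\end{pmatrix}.$$
Up to sign, the entries of $Q^{\pm h}$ are Chebyshev polynomials of the second kind of degree at most $h$. Hence $\|Q^{\pm h}\|\le2h+2$.

Choose $h$ with $2h+3\le e^{\eta h}$. Beyond some fixed index, every product of $h$ consecutive $Q_k$, and its inverse, has norm at most $e^{\eta h}$. Any product of consecutive $Q_k$ consists of such groups and boundedly many other factors. This proves the case $p=1$. In general, the solution space is the tensor product of the univariate ones, and we use $\eta/p$ in each direction. ∎

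A *lattice tree* is a subset of $\mathbb N_0^p$ with a tree structure rooted at $0$, in which every other point differs from its parent by some $\pm\mathbf e_i$. We call its points *sites*. The next lemma grows such a tree at bounded speed, with a prescribed number of sites at each time.

**Lemma 2.** *Let $p\ge2$ and $C_0\ge1$. Let $n:\mathbb N_0\to\mathbb N$ be nondecreasing, with*
$$n(0)\le C_0,\qquad n(t+j)\le C_0(n(t)+j)j^{p-1}\quad(t\ge0,\ j\ge1).$$
*There are a lattice tree $X$ and a function $b:X\to[-1,\infty)$ with $b(0)=-1$ such that:*

1. *$b(x)\ge b(x')+c$ whenever $x'$ is the parent of $x$;*
2. *$n(t)<\#\{x:b(x)\le t\}\le C_1n(t)$ for all $t\in\mathbb N_0$.*

*The constants $c>0$ and $C_1\in\mathbb N$ depend only on $p$ and $C_0$.*

*Proof.* Put $B=p2^{p+1}$, $\lambda=2\cdot10^pB$ and $a=\lceil2\lambda C_0\rceil$. Let $T_0=0$, and let $T_{m+1}$ be the least $t$ with $n(t)\ge\lambda n(T_m)$, as long as one exists. Set $n_m=\lambda n(T_m)$. Then $n_{m+1}\ge\lambda n_m$ and
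$$n_l\le\tfrac a2(n_m+j)j^{p-1}\qquad\text{for }l>m,\ j=T_l-T_m.\tag{3.2}$$

Write $Y^{[s]}$ for the points of $\mathbb N_0^p$ within $\ell^\infty$-distance $s$ of $Y$. We construct connected sets $0\in X_0\subset X_1\subset\cdots$ with three properties:

- (i) $|X_m|\le Bn_m$.
- (ii) $|X_m^{[a(T_l-T_m)]}|\ge n_l$ for all $l\ge m$.
- (iii) Each point of $X_{m+1}$ is joined to $X_m$ by a path in $X_{m+1}$ of length at most $10^pa(T_{m+1}-T_m)$.

The segment $\Sigma_m=\{0,\mathbf e_1,\dots,(n_m-1)\mathbf e_1\}$ has $|\Sigma_m^{[s]}|=(n_m+s)(s+1)^{p-1}$. By (3.2), every set containing $\Sigma_m$ satisfies (ii). We take $X_0=\Sigma_0$.

Given $X_m$, let $\tau=a(T_{m+1}-T_m)$. If $10^p\tau\ge n_{m+1}$, then $X_{m+1}=X_m\cup\Sigma_{m+1}$ has all three properties. Assume now that $10^p\tau<n_{m+1}$.

*Choice of a scale.* Let $Z=X_m^{[2\tau]}$. For a power of two $r$, tile $\mathbb N_0^p$ by cubes with $r$ points per side. Let $g(r)$ be $r$ times the number of cubes meeting $Z$. Then $g(1)\ge n_{m+1}$ by (ii), and $g(2r)\ge2^{1-p}g(r)$.

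Let $R\in(\tau/2,\tau]$ be a power of two. A walk around a spanning tree of $X_m$ splits into at most $2|X_m|/R+1$ pieces of at most $R$ consecutive points. The $2\tau$-neighbourhood of each piece meets at most $10^p$ cubes of side $R$. Thus
$$g(R)\le10^p(2|X_m|+R)\le2n_{m+1}.$$
Consequently, the least power of two $r$ with $g(r)\le2^{p-1}n_{m+1}$ satisfies $r\le\tau$ and $g(r)\ge n_{m+1}$.

*The next set.* In each cube of side $r$ meeting $Z$, add to $X_m$ the $p$ edges issuing from the lowest corner. If the cube meets $X_m$, also add a shortest path from this corner to a point of $X_m$ in the cube. Call the result $X_{m+1}$. Then
$$|X_{m+1}|\le Bn_m+2pg(r)\le Bn_{m+1},$$
which is (i).

Every point of $Z$ is joined to a point of $X_m$ within distance $2\tau$ by a coordinatewise monotone path in $Z$. Following the corners of the cubes along this path gives a path in $X_{m+1}$ of length at most $p(2\tau+r)$. Its two ends cost at most $r+pr$ further steps. The total is at most $5p\tau$, which proves (iii).

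For (ii), let $l\ge m+1$, $j=T_l-T_{m+1}$ and $s=aj$. If $s\ge r$, then
$$X_{m+1}^{[s]}\supset Z^{[s-r]}\supset X_m^{[\tau+s]},$$
and the last set has at least $n_l$ points. If $s<r$, each cube contains $r(s+1)^{p-1}$ points within distance $s$ of its first edge. Hence
$$|X_{m+1}^{[s]}|\ge n_{m+1}(aj+1)^{p-1}\ge n_l.$$
For $j\ge1$, the last step uses (3.2) and $j\le\tau\le n_{m+1}$.

*The function $b$.* Let $X=\bigcup_mX_m$ and $c=(10^pa)^{-1}$. On the path $X_0$, put $b(k\mathbf e_1)=-1+kc$. If $x\in X_{m+1}\setminus X_m$ has graph distance $h$ from $X_m$ inside $X_{m+1}$, put $b(x)=T_m+hc$ and choose a neighbour at distance $h-1$ as its parent. By (iii), $b\le T_m$ on $X_m$, so the first assertion holds.

For $T_m\le t<T_{m+1}$, we have $X_m\subset\{b\le t\}\subset X_{m+1}$. By (ii), $|X_m|\ge n_m>n(t)$. Also,
$$n(T_{m+1})\le C_0\big(n(T_{m+1}-1)+1\big)\le C_0\lambda n(t),$$
so $|X_{m+1}|\le B\lambda^2C_0n(t)$. If $T_{m+1}$ does not exist, then $\{b\le t\}=X_m$ for $t\ge T_m$, and the same bounds hold. ∎

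### 3.2 Relative Decay of the Singular Values

The following proposition improves any reduced space by a prescribed factor at every parameter.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and let $q=(\kappa-1)/(\kappa+1)$. For $k\ge0$ and $h\ge1$, put*
$$r=(k+1)\binom{2h+p}{p}-k\binom{2h+p-2}{p}\le(2k+2h+1)(2h+1)^{p-1}.$$
*For every $k$-dimensional $U\subset H$, there is $U'\subset H$ with $\dim U'\le r$ and*
$$\operatorname{dist}(u_\mu,U')\le2\kappa q^h\operatorname{dist}(u_\mu,U)\qquad(\mu\in\mathcal D).$$
*Consequently, $w_r\le2\kappa q^hw_k$, $E_r\le2\kappa q^hE_k$, and $\sigma_{2r}\le3\kappa q^h\sigma_{k+1}$.*

*Proof.* Let $V:\mathbb R^k\to U$ be an isometry and $B_\mu=A_\mu V$. The reduced collocation coefficients $c_\mu$ minimize $\|f_\mu-B_\mu c\|$. Therefore
$$B_\mu^*B_\mu c_\mu=B_\mu^*f_\mu,\qquad\|u_\mu-Vc_\mu\|\le\kappa\operatorname{dist}(u_\mu,U).\tag{3.3}$$
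A scaled Chebyshev polynomial gives a polynomial $Q$ of degree $h-1$ with $|1-xQ(x)|\le2q^h$ on $[\beta^2,\alpha^2]$. Set
$$\tilde u_\mu=Vc_\mu+Q(A_\mu^*A_\mu)A_\mu^*(f_\mu-B_\mu c_\mu).$$
Then
$$u_\mu-\tilde u_\mu=\big(I-Q(A_\mu^*A_\mu)A_\mu^*A_\mu\big)(u_\mu-Vc_\mu),$$
so $\tilde u_\mu$ has the required accuracy.

Let $\mathcal P_l$ denote the polynomials in $\mu$ of total degree at most $l$. Let $\mathcal F$ be the image of the linear map
$$\mathcal P_{2h}\times\mathcal P_{2h}^k\ni(g_0,g)\longmapsto g_0+g^Tc_\mu.$$
By Assumption 1, $\tilde u_\mu$ is a finite combination of fixed vectors with coefficients in $\mathcal F$. Thus all $\tilde u_\mu$ lie in one space $U'$ of dimension at most $\dim\mathcal F$.

By (3.3), the kernel of this map contains $(-v^TB_\mu^*f_\mu,\ B_\mu^*B_\mu v)$ for every $v\in\mathcal P_{2h-2}^k$. This pair determines $v$, because $B_\mu^*B_\mu$ is invertible on $\mathcal D$. Hence $\dim\mathcal F\le r$. The upper bound for $r$ follows because $\dim\mathcal P_{2h}\le(2h+1)^p$ and at most $2(2h+1)^{p-1}$ monomials have degree $2h-1$ or $2h$.

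The estimates for $w_r$ and $E_r$ are now immediate. Put $\eta=2\kappa q^h$. If $\eta^2>1/2$, the last estimate is trivial, since $2r\ge k+1$. Otherwise, $E_r^2\le\eta^2(r\sigma_{k+1}^2+E_r^2)$ gives
$$r\sigma_{2r}^2\le E_r^2\le2\eta^2r\sigma_{k+1}^2.\qquad∎$$

For one parameter we need an additive shift of the index. The next estimate is essentially that of [3]. We include a proof under Assumption 2.

**Proposition 2.** *Suppose that $p=1$ and Assumptions 1 and 2 hold. With $\varrho=1+1/(2\kappa)$, we have $\sigma_{k+h+1}\le C_\kappa\varrho^{-h}\sigma_k$ for all $k,h\ge1$.*

*Proof.* We complexify $H$. Since $\|A^{(1)}\|\le\alpha$, we have $\|A_z^{-1}\|\le2/\beta$ on and inside the Bernstein ellipse with parameter $\varrho$. There,
$$u_z-u_\mu=(z-\mu)A_z^{-1}(f^{(1)}-A^{(1)}u_\mu).$$
Let $I_hu$ interpolate $u$ at the zeros of the Chebyshev polynomial $T_h$. Hermite's remainder formula and $\oint dz/(T_h(z)(z-\mu))=0$ give
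$$u_\mu=I_hu(\mu)+T_h(\mu)Rf^{(1)}-T_h(\mu)RA^{(1)}u_\mu,\qquad R=\frac1{2\pi\mathrm i}\oint\frac{A_z^{-1}}{T_h(z)}\,dz.$$
On the ellipse, $|T_h|\ge(\varrho^h-\varrho^{-h})/2$, so $\|RA^{(1)}\|\le C_\kappa\varrho^{-h}$. The first two terms contribute an operator of rank at most $h+1$ to $S$. Since $|T_h|\le1$ on $\mathcal D$, the last term contributes an operator whose $k$-th singular value is at most $\|RA^{(1)}\|\sigma_k$. Weyl's inequality completes the proof. ∎

*Proof of the first parts of Theorems 1 and 2.* For $p=1$, use Proposition 2. For $p\ge2$, take $h=\lceil\kappa(j+\log3\kappa)\rceil$. Since $q\le e^{-1/\kappa}$, we have $3\kappa q^h\le e^{-j}$. Also $2h+1\le7j\kappa\log3\kappa$. Proposition 1 gives (2.2) and (2.3) with $C=\lceil28\kappa\log3\kappa\rceil$. ∎

### 3.3 Matrices with a Prescribed Spectrum

We would like the components of $u_\mu$ to be $s_kP_{\nu(k)}$, with distinct multi-indices $\nu(k)$. Reaching these multi-indices through (3.1) requires auxiliary polynomials along a lattice tree. If they were separate unknowns, they would add unwanted singular values. We therefore store them inside components that the recurrence can bypass.

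*Proof of the second part of Theorem 1.* Let $p\ge2$ first. Implied constants depend only on $p$ and $C$. Let $c$ and $C_1$ be the constants of Lemma 2 for $C_0=3C^p$.

**Step 1: positions.** Consider the box $\{0,\dots,L-1\}^p$, where $L$ is a multiple of $3$. We name its parts as follows.

- The *$i$-th arm* consists of the points whose other coordinates lie in $\{0,1\}$.
- The *corner* is $\{0,1\}^p$.
- The *frame* is the union of the arms. It has $G\le p2^{p-1}L$ points.
- The *block* is the complement of the frame. It has $K$ points.
- The *holes* are the points of $\{3,6,\dots,L-3\}^p$. They lie in the block.

Since $p\ge2$, we can fix $L$ so that the number $(L/3-1)^p$ of holes is at least $C_1G$. In particular, $K\ge G$. The box of a site $x$ is the translate by $Lx$, and likewise for its parts.

Divide the indices $k>G$ into consecutive *groups* of $K$ indices, and put $\theta_m=s_{G+mK}$ for $m\ge1$. If $\theta_1=0$, let $X=\{x_1\}=\{0\}$; the auxiliary frames below are then absent. Otherwise define
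$$n(t)=\#\{m:\theta_m\ge e^{-t}\theta_1\}.$$
By (2.2), $s_l>e^{-j}s_k$ implies $l<C^p(k+j)j^{p-1}$. In particular, $n(t)$ is finite. Taking
$$k=G+(n(t)+1)K\le3Kn(t),\qquad l=G+n(t+j)K$$
gives $n(t+j)\le C_0(n(t)+j)j^{p-1}$. Taking $k=G+K$, $l=G+n(0)K$ and $j=1$ gives $n(0)\le C_0$.

Let $X$ and $b$ be given by Lemma 2. List the sites as $x_1=0,x_2,\dots$ in nondecreasing order of $b$, and put $z(x)=e^{-b(x)-1}\theta_1$. We claim that
$$\theta_m>0\ \Longrightarrow\ x_{m+1}\text{ exists and }\theta_m\le e^2z(x_{m+1}),\tag{3.4}$$
$$z(x_m)\le\theta_{\lceil m/C_1\rceil}\qquad\text{for every site }x_m\ne0.\tag{3.5}$$
For (3.4), take $t=\lceil\log(\theta_1/\theta_m)\rceil$. Then $n(t)\ge m$, so $b(x_{m+1})\le t$. For (3.5), take $t=\lceil b(x_m)\rceil\ge0$. Then $m\le C_1n(t)$, so $\theta_{\lceil m/C_1\rceil}\ge e^{-t}\theta_1\ge z(x_m)$.

We now assign a position $\nu(k)$ to each $k\le N$. The first $G$ indices fill the frame of $0$ in lexicographic order. The $m$-th group fills the block of $x_m$: first the points that are not holes, in lexicographic order, and then the holes. The required sites exist by (3.4).

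**Step 2: a triangular system.** Let $\mathcal I$ consist of the positions $\nu(k)$ that are not holes, together with the frames of all sites $x\ne0$. Give $\nu\in\mathcal I$ the weight $\omega_\nu=s_k$ in the first case and $\omega_\nu=z(x)$ in the second.

Equation (3.1) expresses $P_\nu$ through $P_{\nu-\mathbf e_i}$ and $P_{\nu-2\mathbf e_i}$, the latter being absent if $\nu_i=1$. We call this a forward step. It also expresses $P_\nu$ through $P_{\nu+\mathbf e_i}$ and $P_{\nu+2\mathbf e_i}$, which we call a backward step. In both cases the coefficients are affine in $\mu$ and bounded by $2$. Starting from $P_0=1$, we compute every $P_\nu$ with $\nu\in\mathcal I$ by one step.

- In the frame of $0$, step forward in the direction of a largest coordinate.
- If $x$ has parent $x-\mathbf e_i$, compute its corner by forward steps from the $i$-th arm of the parent. Then step forward along each arm.
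- If $x$ has parent $x+\mathbf e_i$, compute its $i$-th arm by backward steps from the corner of the parent. Then step forward along the other arms.
- In a block, step forward within the box, in a direction that uses no hole.

The last choice is always possible. A block point has at least two coordinates that are at least $2$ relative to its box. If the step in direction $i$ uses a hole, then $\nu_i$ is the only coordinate not divisible by $3$. So at most one direction is excluded.

For the unknowns $y_\nu=\omega_\nu P_\nu(\mu)$, these steps form a system $M_\mu y=F$. The matrix $M_\mu$ is affine and unit triangular, with at most three nonzero entries per row. The vector $F$ equals $s_1$ at $\nu=0$ and vanishes elsewhere.

**Step 3: stability.** Suppose that $\nu=\nu'$, or that $\nu$ is computed directly or indirectly from $\nu'$. Let $x$ and $x'$ be the sites of their boxes. Then $x$ is a descendant of $x'$, at tree distance $h\ge0$. The ordering of the indices, (3.4) and Lemma 2 give
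$$\omega_\nu/\omega_{\nu'}\le e^2e^{-ch},\qquad|\nu-\nu'|_\infty<L(h+1).\tag{3.6}$$
The entries of $M_\mu$ are therefore bounded, and they vanish for $|\nu-\nu'|_\infty>2$. Hence $\|M_\mu\|\lesssim1$.

Each unknown depends on finitely many others, so $M_\mu$ has a triangular two-sided inverse as a matrix. Its $(\nu,\nu')$ entry is $\omega_\nu W_\nu/\omega_{\nu'}$, where $W$ solves the unweighted system with a unit source at $\nu'$. This entry vanishes unless $\nu$ and $\nu'$ are related as above.

If $h\le1$, only boundedly many steps are involved, so $|W_\nu|\lesssim1$. If $h>1$, let $x''$ be the child of $x'$ on the path to $x$. Along every arm of $x''$, the values of $W$ satisfy (3.1). They therefore agree with the extension in Lemma 1 of the values on the corner of $x''$. All later steps are instances of (3.1), so the agreement continues to $\nu$. Lemma 1 with $\eta=c/(2L)$ gives $|W_\nu|\lesssim e^{ch/2}$.

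Together with (3.6), this yields
$$|(M_\mu^{-1})_{\nu\nu'}|\lesssim e^{-c|\nu-\nu'|_\infty/(2L)}.$$
Row and column sums are bounded, so Schur's test gives $\|M_\mu^{-1}\|\lesssim1$.

**Step 4: storing the auxiliary unknowns.** For $m\ge2$, assign the $G$ unknowns in the frame of $x_m$ to hole indices of group $\lceil m/C_1\rceil$. Each group receives at most $C_1G$ unknowns, so the assignment can be injective. By (3.5), the indices used are at most $N$, and an unknown assigned to $k$ has weight at most $s_k$.

For each unused hole index, add the equation $y_k=0$. After relabelling, $M_\mu y=F$ is a system of size $N$ with the same bounds.

Define $\chi_k=s_kP_{\nu(k)}(\mu)$ for hole indices, and $\chi_k=0$ otherwise. If $\nu$ is a hole, then $\nu\pm\mathbf e_i$ and $\nu+2\mathbf e_1$ lie in the same block and are not holes. In particular, their indices come earlier. By (3.1),
$$P_\nu=\frac{\mu_1P_{\nu+\mathbf e_1}-\gamma_{\nu_1+2}P_{\nu+2\mathbf e_1}}{\gamma_{\nu_1+1}},\qquad\mu_iP_\nu=\gamma_{\nu_i+1}P_{\nu+\mathbf e_i}+\gamma_{\nu_i}P_{\nu-\mathbf e_i}.$$
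Thus $\chi=R_\mu y$ and $\mu_i\chi=R^{(i)}y$, with $R_\mu$ affine and $R^{(i)}$ constant. These matrices have entries bounded by $2$ and at most two nonzero entries in each row and column. Their columns at hole indices vanish.

Write $M_\mu=M^{(0)}+\sum_i\mu_iM^{(i)}$ and put
$$Z_\mu=M^{(0)}R_\mu+\sum_{i=1}^pM^{(i)}R^{(i)}.$$
Then $Z_\mu$ is affine, $\|Z_\mu\|\lesssim1$, $Z_\mu y=M_\mu\chi$ and $Z_\mu\chi=0$. Consequently,
$$(M_\mu-\delta Z_\mu)(y+\delta\chi)=F.$$
Fix $\delta\in(0,1]$, depending only on $p$ and $C$, such that $\delta\|Z_\mu\|\|M_\mu^{-1}\|\le1/2$. The new matrix and its inverse are uniformly bounded. Each row has at most $3+6$ nonzero entries.

Different components of $y+\delta\chi$ involve disjoint sets of the $P_\nu$, so they are orthogonal in $L^2(\rho)$. The norm of the $k$-th lies in $[\delta s_k,2s_k]$. A diagonal rescaling of the unknowns, with condition number at most $2/\delta$, makes this norm equal to $s_k$. For the resulting equation, $SS^*=\operatorname{diag}(s_k^2)$.

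**The case $p=1$.** Take $(u_\mu)_k=s_kP_{k-1}(\mu)$, with the triangular system of forward steps. Admissibility gives $s_l/s_k\le e^{1-(l-k)/C}$ for $k\le l\le N$. The matrix is therefore bounded. Lemma 1 with $\eta=1/(2C)$ and Schur's test bound its inverse. ∎

### 3.4 Elliptic Equations with a Prescribed Reduced Dimension

We now realize the tree by nested inclusions. Each inclusion changes the phase of a constant gradient in its interior and leaves the solution outside unchanged. Inclusions that do not disturb the exterior field are classical in the theory of composites [12].

*Proof of the second part of Theorem 2.*

**Step 1: one inclusion.** We call an $\ell^1$-ball in the plane a *diamond*. On the unit diamond, let
$$\tau(\xi)=4(1-|\xi_1|-|\xi_2|),\qquad\varphi=\min\{\tau,2+\xi_1\},\qquad\zeta=\xi_2\min\{\tau,1\}.$$
Extend $\varphi$ and $\zeta$ by zero. Both are Lipschitz. The *core* $\{\tau>2+\xi_1\}$ contains the concentric diamond of radius $1/3$. The rest of the unit diamond is the *shell*.

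Put $\nabla^\perp\zeta=(\partial_2\zeta,-\partial_1\zeta)$ and $\psi=\nabla\varphi-\nabla^\perp\zeta$. On the core, $\nabla\varphi=\nabla^\perp\zeta=\mathbf e_1$, so $\psi$ vanishes off the shell. On the shell, $|\partial_2\varphi|=4$ almost everywhere. Hence there is a bounded field $\ell$ on the shell with $\ell\cdot\mathbf e_1=2$ and $\ell\cdot\nabla\varphi=1$.

Fix an integer $M\ge2$ such that $\theta=\tan(\pi/(2M))$ satisfies $\theta\|\psi\|_\infty\|\ell\|_\infty\le1/2$. An *inclusion of type $\pm i$* has coefficient $I\mp\mathrm i\theta\mu_i\psi\ell^T$ on its shell. For $g\in\mathbb C$, put
$$g'=e^{\pm2\mathrm i\arctan(\theta\mu_i)}g,\qquad\text{so that}\qquad g'-g=\pm\mathrm i\theta\mu_i(g+g').$$
Then
$$\big(I\mp\mathrm i\theta\mu_i\psi\ell^T\big)\big(g\mathbf e_1+(g'-g)\nabla\varphi\big)=g\mathbf e_1+(g'-g)\nabla^\perp\zeta.\tag{3.7}$$

Suppose that on the diamond the coefficient is $I$ and the solution has gradient $g\mathbf e_1$. By (3.7), inserting the inclusion adds exactly $(g'-g)\varphi$ to the solution, because the flux changes by a divergence-free field. The gradient on the core becomes $g'\mathbf e_1$. The same holds on any diamond after rescaling, with $\varphi$ replaced by $r\varphi((\xi-\xi^0)/r)$ and likewise for $\zeta$.

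**Step 2: the tree.** Let $c$ be the constant of Lemma 2 for $C_0=p2^{p-1}$. Choose an integer $h$ with $e^{ch}\ge(2p+1)3^M$. Let $n(t)$ be the least positive integer $m$ such that
$$D(h(t+j))\le(Ch)^p(m+j)j^{p-1}\qquad\text{for all }j\ge1.$$
This function is nondecreasing. By (2.3) and by the case $j=1$,
$$n(t)\le\max\{1,D(ht)\},\qquad D(ht)\le2(Ch)^pn(t).$$
In particular, $n(0)=1$. For $k,j\ge1$, the inequalities $k+j\le2kj$ and $(k+j)^p\le j^p+pk(k+j)^{p-1}$ give
$$(n(t)+k+j)(k+j)^{p-1}\le\big(C_0(n(t)+k)k^{p-1}+j\big)j^{p-1}.$$
Hence $n(t+k)\le C_0(n(t)+k)k^{p-1}$, and Lemma 2 applies.

List the sites as $x_1=0,x_2,\dots$ in nondecreasing order of $b$, and define
$$r_{x_m}=\tfrac12m^{-1/2}e^{-h(b(x_m)+1)},\qquad R_k^2=\sum_{m>k}r_{x_m}^2,\qquad\bar n(t)=\#\{b\le t\}.$$
Then $\bar n(t+1)\lesssim\bar n(t)$, and $\bar n(t)\asymp D(ht)$ for $t\ge1$. Summing over the sets $\{t'<b\le t'+1\}$ with $t'\ge t$, and over the set $\{b\le t\}$, gives respectively
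$$R_{\bar n(t)}\lesssim e^{-ht},\qquad R_k\gtrsim e^{-ht}\quad\text{for }k\le\bar n(t)/2.\tag{3.8}$$

**Step 3: the equation.** We give each site $x$ a diamond $Q_x$ of radius $r_x$. Let $Q_0$ be centred at the origin. Choose $u^{(1)}\in C_c^\infty(\Omega)$ equal to $\xi_1$ on $Q_0$, and put $f=-\Delta u^{(1)}$.

Inside $Q_{x'}$, choose $2p+1$ disjoint diamonds of radius $r_{x'}/(2p+1)$. Leave one of them empty and call it $Q'_{x'}$. Assign a different one to each child $x=x'\pm\mathbf e_i$. At its centre, place $M$ concentric inclusions of type $\pm i$ with radii $3^Mr_x,\dots,3r_x$. They fit because $r_x\le e^{-ch}r_{x'}$. Let $Q_x$ be the concentric diamond of radius $r_x$.

All shells are disjoint, so this defines a coefficient of the form required in (2.4). Let $u_\mu^{(k)}$ be the solution when only the inclusions of $x_2,\dots,x_k$ are present. By Step 1, these functions lie in a fixed space of real dimension at most $2Mk$. All amplitudes $g$ have modulus one, so the gradients are bounded uniformly in $k$ and $\mu$.

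For $l>k$, the difference $u_\mu^{(l)}-u_\mu^{(k)}$ is supported on a set of area $O(R_k^2)$. Hence the sequence converges in $H_0^1$. The truncated coefficients converge pointwise and boundedly, so the limit solves (2.4). We obtain
$$w_0\lesssim1,\qquad E_{2Mk}\le w_{2Mk}\lesssim R_k\quad(k\ge1).\tag{3.9}$$

**Step 4: the lower bound.** The empty diamonds are disjoint, and on $Q_x'$ we have
$$\nabla u_\mu=e^{\mathrm ix\cdot\phi(\mu)}\mathbf e_1,\qquad\phi_i(\mu)=2M\arctan(\theta\mu_i).$$
The map $\phi$ takes $\mathcal D$ bijectively onto $[-\pi,\pi]^p$, with $0<\partial_i\phi_i\le2\pi$. Hence the functions $e^{\mathrm ix\cdot\phi}$ are orthonormal for a probability measure $\rho'\le2^p\rho$.

The map
$$v\longmapsto\Big(|Q_x'|^{-1/2}\int_{Q_x'}\partial_1v\Big)_{x\in X}$$
is a contraction from $H$ to $\ell^2(X;\mathbb C)$. It sends $u_\mu$ to a vector whose components are orthogonal in $L^2(\rho')$, with squared norms $|Q_x'|$. The Schmidt approximation theorem gives
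$$w_k^2\ge E_k^2\ge2^{-p}\sum_{m>k}|Q'_{x_m}|\gtrsim R_k^2.\tag{3.10}$$
In particular, $E_0\asymp w_0\asymp1$.

By (3.8)–(3.10), there is a constant $j_0$ with the following property. Both $d(\varepsilon)$ and $d_\infty(\varepsilon)$ are at most $2M\bar n(t)$ when $\varepsilon\ge e^{j_0-ht}$, and both exceed $\bar n(t)/2$ when $\varepsilon\le e^{-j_0-ht}$. They are also at least $1$ when $\varepsilon<1$. Finally, (2.3) gives $D(t+j)\asymp D(t)$ for $t\ge1$ and bounded $j$. Since $\bar n(t)\asymp D(ht)$, the theorem follows. ∎

## 4 Examples

We apply Theorem 1 to three kinds of decay.

### 4.1 Regular decay

The sequence $s_k=\exp(-k^a)$ is a POD spectrum with $p$ parameters if and only if $a\ge1/p$. Necessity is the case $k=1$ of (2.2). For $p\ge2$, sufficiency follows from
$$(k^a+j)^{1/a}\le2^p\max\{k,j^p\}\le(k+4j)(4j)^{p-1}.$$
For $p=1$, it follows from $(k+j)^a\ge k^a+j$.

### 4.2 Fast decay that never occurs

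By (2.2) with $j=1$, a spectrum must drop by a factor $e$ between the indices $k$ and $(k+C)C^{p-1}$. Consider a positive sequence that is constant on each range $m!\le k<(m+1)!$. It violates this condition at $k=m!$ for large $m$. It is therefore not a POD spectrum under our assumptions for any finite $p$, however fast it tends to zero.

### 4.3 Fast decay that requires many parameters

Let $p\ge2$, let $h_m\ge h_{m-1}+2(m+1)!$, and put
$$s_k=\exp\Big(-h_m-(k/m!)^{1/(p-1)}\Big),\qquad m!\le k<(m+1)!.$$
This sequence is $(p,2)$-admissible. To see this, let $l=(k+2j)(2j)^{p-1}$. If $k$ and $l$ lie in the same range, then $\log(s_k/s_l)\ge2j-1\ge j$. If $l$ lies in a later range $m$, then $\log(s_k/s_l)\ge(m+1)!>j$.

It is not $(p-1,C)$-admissible for any $C$. For $k=m!$ and $l=(k+Cj)(Cj)^{p-2}$,
$$\lim_{m\to\infty}\log(s_k/s_l)=(Cj)^{(p-2)/(p-1)}-1,$$
which is smaller than $j$ for large $j$.

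The $h_m$ may grow arbitrarily fast. Thus a spectrum can decay faster than any prescribed rate and still require $p$ parameters. The number of parameters is visible in the decay that follows a sharp drop.

## 5 Conclusions

We have characterized the POD spectra of stable linear equations with $p$ affine parameters by the single inequality (2.2). For $p\ge2$, passing from a reduced dimension $d$ to $j$ further digits requires dimension $O(dj^{p-1}+j^p)$. Up to constant factors, no other restriction holds, even for uniformly elliptic equations in the plane.

The exact realization uses nonsymmetric matrices, and the PDE realization uses rough complex coefficients. We have not determined whether symmetry or smoothness imposes further restrictions, or how $C$ optimally depends on $\kappa$. Nonlinear equations, such as the sine-Gordon example of [11], are also outside our assumptions.
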